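# A Sharp Step-Size Threshold for Composite Self-Concordant Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal-Newton method with the analytic step-size $1/(1+\lambda)$, where $\lambda$ is the Newton decrement, is known to need $O(\Delta)$ damped iterations, where $\Delta$ is the initial objective gap. We consider logarithmic and log-determinant losses whose arguments are nonnegative on the domain of the regularizer, as in Poisson imaging, optimal design and quantum tomography. We prove that the unmodified method needs only $\tilde O(\sqrt\Delta)$ iterations, and that its step-size lies exactly at a threshold: for every $\theta>1$, the step-size $\theta/(1+\lambda)$ can need $\Omega(\Delta)$ iterations. So can backtracking, forward and exact line-search. For monotone regularizers, which can always be obtained with slack variables, a constant step-size needs only logarithmically many iterations.

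**Keywords:** proximal-Newton method, composite minimization, self-concordance, step-size selection, iteration-complexity.

## 1. Introduction

Many estimation problems combine a logarithmic loss with a convex, possibly non-smooth, regularizer:

$$F^*:=\min_{x\in\mathbb R^n}\{F(x):=f(x)+g(x)\},\qquad f(x):=-\sum_{j}w_j\log\det A_j(x). \tag{1}$$

Here the $A_j$ are affine maps into symmetric matrices, possibly $1\times1$, and $\operatorname{dom}f=\{x:A_j(x)\succ0\ \forall j\}$. We take $w_j\ge1$, so that $f$ is standard self-concordant. Linear terms are placed in $g$.

Let $Q(\cdot;x)$ be the second-order Taylor polynomial of $f$ at $x$, and let $\|d\|_x^2:=d^T\nabla^2f(x)d$. Starting from $x^0\in\operatorname{dom}F$, the proximal-Newton method computes

$$s^k\in\arg\min_y\{Q(y;x^k)+g(y)\},\qquad \lambda_k:=\|s^k-x^k\|_{x^k},\qquad x^{k+1}:=x^k+\alpha_k(s^k-x^k). \tag{2}$$

Once $\lambda_k\le1/5$, full steps converge quadratically. The cost of the method is therefore governed by
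$$N:=\min\{k:\lambda_k\le1/5\}.$$

Tran-Dinh, Kyrillidis and Cevher (2015), henceforth TKC, proved that the *analytic step-size* $\alpha_k=1/(1+\lambda_k)$ gives $N=O(1+\Delta)$, where $\Delta:=F(x^0)-F^*$. This step-size maximizes the guaranteed decrease in one iteration. It is conservative in their experiments, and they propose a forward line-search that lengthens it.

We ask: *what does lengthening the analytic step do to the worst-case number of iterations?* For a broad class of problems the answer is abrupt. The analytic step is quadratically faster than was known, and lengthening it by one percent destroys this gain.

### 1.1 Which problems do we consider?

**Assumption A.1.** The function $g$ is proper, closed and convex, problem (1) has a solution $x^*$, and the subproblems in (2) have solutions.

**Assumption A.2.** $A_j(y)\succeq0$ for all $j$ and all $y\in\operatorname{dom}g$.

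Both are in force unless we say otherwise. Assumption A.2 holds for Poisson imaging with a nonnegative system matrix and nonnegative pixels. It also holds for mixture likelihoods, log-optimal portfolios, D-optimal design and quantum tomography. For graph selection it holds if the constraint $\Theta\succeq0$ is kept in the subproblem.

Let $\kappa\ge1$ be the smallest number with $A_j(x^*)\preceq\kappa A_j(x^0)$ for all $j$. It enters our iteration bounds only through
$$L:=\log(2+200\kappa\Delta).$$

### 1.2 Related work

For smooth problems, the $O(\Delta)$ bound is due to Nesterov and Nemirovskii (1994). Better bounds come from following a path. Dvurechensky and Nesterov (2024) obtain $\tilde O(\sqrt\Delta)$ in this way and contrast it with the $O(\Delta)$ bound of the damped Newton method. Tran-Dinh et al. (2016, 2018) develop proximal path-following and homotopy schemes. We know of no earlier bound below $O(\Delta)$ for the analytic step on our class.

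Line-search versions of (2) are studied by Lee, Sun and Saunders (2014) and, for mixtures, by Kim et al. (2018). Karimireddy, Stich and Jaggi (2018) prove linear rates that depend polynomially on a Hessian stability constant. The inclusion in A.2 is used in the Frank–Wolfe analysis of Zhao and Freund (2023).

Our proofs borrow three ideas. Balancing a contraction rate against the objective decrease follows Dvurechensky and Nesterov. Charging the cubes of a Newton direction to an energy follows Vladu (2025), who uses it for M-matrices and credits Mądry's work on flows. Fitting a convex function to a prescribed trajectory is standard in performance estimation (Taylor, Hendrickx and Glineur, 2017).

### 1.3 Our contributions

Table 1 lists the results. All its lower bounds hold on instances with $L=O(\log N)$.

*Table 1: Worst-case number of iterations of (2), for fixed $\theta$.*

| Step-size | Condition on $g$ | $N$ | Reference |
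|---|---|---|---|
| $1/(1+\lambda)$ | A.1 only | $\Theta(\Delta)$ | TKC; Proposition 7(c) |
| $\theta/(1+\lambda)$, $\theta\le1$ | A.2 | $\Theta(\sqrt{\Delta L})$ | Theorem 4, Remark 5 |
| $\min\{1,\theta/(1+\lambda)\}$, $\theta>1$ | A.2 | $\Omega(\Delta)$ | Theorem 6 |
| Line-search | A.2 | $\Omega(\Delta)$ | Proposition 7(a) |
| $1/3$ | A.2 and monotone | $O(L)$ | Theorem 8 |

1. The algorithm of TKC, unchanged, attains the path-following complexity.
2. No larger multiple of its step-size does so. This threshold is our main result.
3. After adding slack variables, logarithmically many quadratic models suffice.

**Paper outline.** Section 2 sets up the notation, Section 3 presents the results, and Section 4 applies them. Section 5 concludes. The longer proofs are in the appendix.

## 2. Preliminaries

**Notation.** Fix $x\in\operatorname{dom}F$. Let $s$ solve the subproblem at $x$, and put $d:=s-x$. Diagonalize each matrix
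$$A_j(x)^{-1/2}A_j(s)A_j(x)^{-1/2}-I$$
in an orthonormal basis. List all the eigenvalues as $\delta_i$, and let $w_i$ be the weight of the corresponding block. Define
$$\lambda^2:=\|d\|_x^2=\sum_iw_i\delta_i^2,\qquad \mu:=\max_i|\delta_i|\le\lambda,\qquad a:=\min\{1,\mu\}.$$
Assumption A.2 gives $\delta_i\ge-1$, so $\delta_i\in[-a,\mu]$.

For any $y$, let $r_i(y)$ be the diagonal entries of the matrices $A_j(x)^{-1/2}A_j(y)A_j(x)^{-1/2}$ in the same bases.

**Optimality condition.** Since $-\nabla f(x)-\nabla^2f(x)d\in\partial g(s)$, every $y$ satisfies

$$g(y)\ge g(s)+\sum_iw_i(1-\delta_i)\big(r_i(y)-1-\delta_i\big). \tag{3}$$

Taking $y=x$ shows that

$$\sigma:=g(x)-g(s)+\sum_iw_i\delta_i(1-\delta_i)\ge0. \tag{4}$$

The optimal value of the subproblem is $\Phi(x):=F(x)-\sigma-\lambda^2/2$.

**Lemma 1.** *If $0<t\le1/(1+a)$, then $F(x+td)\le F(x)-t(\sigma+\lambda^2/2)$. In particular, $\sigma+\lambda^2/2\le2(F(x)-F^*)$.*

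*Proof.* We have $1+t\delta_i\ge1-ta\ge t$. Hence
$$t\delta_i-\log(1+t\delta_i)\le \frac{t^2\delta_i^2}{2(1-ta)}\le\frac{t\delta_i^2}{2}.$$
By convexity of $g$ and (4),
$$F(x+td)\le F(x)-t\sigma-t\lambda^2+\sum_iw_i\big(t\delta_i-\log(1+t\delta_i)\big).$$
This proves the first claim. For the second, take $t=1/2$. ∎

**Local convergence.** We recall the standard argument, which allows singular Hessians. Let $\lambda<1$ and $e:=\nabla f(s)-\nabla f(x)-\nabla^2f(x)d$. Then
$$|e^T(y-s)|=\Big|\sum_iw_i\delta_i^2\,\frac{r_i(y)-1-\delta_i}{1+\delta_i}\Big|\le\lambda^2\|y-s\|_s .$$
Let $d_+$ and $\lambda_+$ be the direction and the decrement at $s$. Monotonicity of $\partial g$ gives $\lambda_+^2\le-e^Td_+$, so $\lambda_+\le\lambda^2$. Thus $O(\log\log(1/\varepsilon))$ full steps after iteration $N$ give $\lambda_k\le\varepsilon$.

## 3. The step-size threshold

### 3.1 Step-sizes up to the analytic one

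The objective may decrease by only a constant per iteration, so we measure progress by
$$\Psi(x):=\nabla f(x)^T(x-x^*)+g(x)-g(x^*),\qquad V(x):=\Psi(x)+2\big(F(x)-F^*\big).$$
Convexity of $f$ gives $3(F-F^*)\le V\le3\Psi$. The next two lemmas are proved in the appendix.

**Lemma 2.** *We have $V(x^0)\le6\kappa\Delta$ and $\kappa\le e^{1+\Delta}$. If $0<\alpha\le1/(1+\mu)$, then*
$$V(x+\alpha d)\le\Big(1-\frac{\alpha(1-\alpha\mu)}{12}\Big)V(x).$$

When one eigenvalue dominates, the analytic step makes $1-\alpha\mu$ almost vanish. The second lemma shows that this cannot happen often.

**Lemma 3.** *If $0<\alpha_k\le1/(1+\mu_k)$ for all $k<T$, then*
$$\sum_{k<T}\alpha_k\lambda_k^2\le2\Delta\qquad\text{and}\qquad\sum_{k<T}\alpha_k\mu_k^3\le122\Delta.$$

**Theorem 4.** *Let $0<\theta\le1$. Suppose that $\theta/(1+\lambda_k)\le\alpha_k\le1/(1+\lambda_k)$ whenever $\lambda_k>1/5$. Then*
$$N\le1+116\,\theta^{-1}\sqrt{\Delta L}.$$

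*Proof.* Suppose that $\lambda_0,\dots,\lambda_T>1/5$, and put $\gamma_k:=\alpha_k(1-\alpha_k\mu_k)$. Lemma 1 gives $F(x^T)-F^*>1/100$, so $V(x^T)>3/100$. By Lemma 2, $\sum_{k<T}\gamma_k\le12L$.

If $\mu_k\le(1+\lambda_k)/2$, then
$$\gamma_k^{-1}\le2/\alpha_k\le2\theta^{-2}\alpha_k(1+\lambda_k)^2\le72\,\theta^{-2}\alpha_k\lambda_k^2.$$
Otherwise we use $1-\alpha_k\mu_k\ge1/(1+\lambda_k)$, which gives
$$\gamma_k^{-1}\le(1+\lambda_k)/\alpha_k\le\theta^{-2}\alpha_k(1+\lambda_k)^3\le8\,\theta^{-2}\alpha_k\mu_k^3.$$
Lemma 3 now yields $\sum_{k<T}\gamma_k^{-1}\le1120\,\theta^{-2}\Delta$. By the Cauchy–Schwarz inequality, $T^2\le13440\,\theta^{-2}\Delta L$. ∎

The case $\theta=1$ is Algorithm 1 of TKC. Since $L=O(1+\Delta)$, the new bound is never of larger order than theirs.

**Remark 5.** The order is attained. Take $f(x)=-w\log x$, $g(x)=wx$ on $x\ge0$, and $x^0=1/w$ with $w\ge2$. Then $\Delta\le w\log w$ and $L=O(\log w)$. Here $\delta=1-x$ and $\lambda=\sqrt w\,\delta$, so each step multiplies $x$ by at most $1+w^{-1/2}$. Since $\lambda\le1/5$ requires $x\ge4/5$, we get $N\ge\sqrt w\log(4w/5)=\Omega(\sqrt{\Delta L})$.

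### 3.2 Longer step-sizes

The factor $1-\alpha\mu$ in Lemma 2 marks a real boundary. Our hard instances are D-optimal design problems with linear costs.

**Theorem 6.** *Let $\phi:(0,\infty)\to(0,1]$ satisfy $\phi(\lambda)\to0$ and $\limsup\lambda\phi(\lambda)>1$ as $\lambda\to\infty$. There is a constant $C_\phi$ such that, for every $T\ge1$, some instance satisfying A.1 and A.2 has*
$$\Delta\le C_\phi T,\qquad\kappa\le C_\phi T^3,$$
*and scheme (2) with $\alpha_k=\phi(\lambda_k)$ has $N\ge T$.*

*This applies in particular to $\phi(\lambda)=\min\{1,\theta/(1+\lambda)\}$ for every $\theta>1$.*

On the same instances, the analytic step needs $O(\sqrt{T\log T})$ iterations.

Evaluating the objective does not repair the loss. By *line-search* we mean any of three procedures: exact minimization over $(0,1]$, Armijo backtracking from $\alpha=1$ with parameter at most $1/2$, and the forward search of TKC, which increases $\alpha$ up to $1$ while $F$ improves.

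**Proposition 7.** *For every $T\ge2$, each of the following occurs with $N\ge T$.*

*(a) Line-search, on one $2\times2$ block satisfying A.2, with $\Delta=O(T)$ and $\kappa=O(T^2)$.*

*(b) Line-search, on scalar blocks satisfying A.2, with $\Delta=O(T\log^3T)$ and $L=O(\log^2T)$.*

*(c) The analytic step, on one $2\times2$ block violating A.2, with $\Delta=O(T)$ and $\kappa=O(T^2)$.*

Part (c) shows that Theorem 4 needs A.2. Theorem 6 and Proposition 7 are proved in the appendix.

### 3.3 A modification with logarithmic complexity

Constant step-sizes become safe if large positive eigenvalues cannot occur. We call $g$ *monotone* if, whenever $y\in\operatorname{dom}g$ and $0\preceq Z_j\preceq A_j(y)$ for all $j$, there is a point $z$ with $A_j(z)=Z_j$ for all $j$ and $g(z)\le g(y)$.

**Theorem 8.** *If $g$ is monotone and $\alpha_k=1/3$, then*
$$F(x^k)-F^*\le2\kappa\Delta\,(53/54)^k\qquad\text{and}\qquad N\le1+54L.$$

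*Proof.* Up to a constant,
$$Q(y;x)=\tfrac12\sum_jw_j\big\|A_j(x)^{-1/2}A_j(y)A_j(x)^{-1/2}-2I\big\|_F^2.$$
If some $\delta_i>1$, monotonicity lets us lower it to $1$. This decreases $Q$ without increasing $g$, contradicting the optimality of $s$. Hence $\mu\le1$, and Lemma 2 applies with $\alpha(1-\alpha\mu)\ge2/9$. The bound on $N$ follows from Lemma 1. ∎

Every problem (1), with or without A.2, has a monotone reformulation satisfying A.2:

$$\min_{x,Z}\Big\{-\sum_jw_j\log\det Z_j+g(x)\ :\ 0\preceq Z_j\preceq A_j(x)\ \ \forall j\Big\}. \tag{5}$$

Starting from $Z_j=A_j(x^0)$ preserves $\Delta$ and $\kappa$. The price is that the constraints of (5) enter the subproblems, which we again assume to be solvable.

## 4. Concrete instances

Let $\nu:=\sum_iw_i$, where each block is counted with its size.

### 4.1 Design, mixtures and tomography

Let $g$ be the indicator of the simplex in $\mathbb R^n$, or of the $n\times n$ density matrices. Let the $A_j$ be linear, and let $x^0$ be the barycenter. Then $\kappa\le n$ and $\Delta\le\nu\log n$. The analytic step needs $O(\sqrt\nu\log(n\nu))$ iterations, whereas the bound of TKC gives $O(\nu\log n)$.

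### 4.2 Poisson intensity reconstruction

Here $A_i(x)=a_i^Tx$ with $a_i\ge0$, the $w_i$ are the nonzero photon counts, and $g(x)=b^Tx+\varphi(x)$ on $x\ge0$. Assume that $b>0$ and that $\varphi$ is a seminorm, such as total variation.

Optimality along the ray through $x^*$ gives $g(x^*)=\nu$. The flat image $x^0=\nu\mathbf 1/g(\mathbf 1)$ therefore satisfies $\kappa\le\bar\kappa:=g(\mathbf 1)/\min_lb_l$ and $\Delta\le\nu\log\bar\kappa$. The analytic step needs $O(\sqrt\nu\log(2\bar\kappa\nu))$ iterations.

In (5), the slack variables can be eliminated from the subproblem. With $z_i^0=a_i^Tx^0$, the method becomes
$$s^k\in\arg\min_y\Big\{g(y)+\tfrac12\sum_iw_i\big(2-a_i^Ty/z_i^k\big)_+^2\Big\},$$
$$x^{k+1}=\tfrac23x^k+\tfrac13s^k,\qquad z_i^{k+1}=\tfrac23z_i^k+\tfrac13\min\{a_i^Ts^k,\,2z_i^k\}.$$
It reaches accuracy $\varepsilon\le1$ in $O(\log(2\bar\kappa\nu/\varepsilon))$ iterations. For polyhedral $\varphi$, each iteration is one convex quadratic program.

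## 5. Conclusions

Under A.2, the analytic step-size is the largest multiple of $1/(1+\lambda)$ with square-root complexity. These are worst-case statements for exactly solved subproblems, and they do not contradict the good empirical behavior of line-search. The proof of Theorem 6 uses non-commuting matrices, so we leave open whether the threshold is larger when all blocks are scalar.

## Appendix A. Technical proofs

### A.1 Proof of Lemma 2

Let $R_j:=A_j(x)^{-1/2}A_j(x^*)A_j(x)^{-1/2}$ and $r_i:=r_i(x^*)>0$. Then
$$\Psi(x)=\sum_iw_i(r_i-1)+g(x)-g(x^*).$$
Since $-\nabla f(x^*)\in\partial g(x^*)$,

$$g(x)-g(x^*)\ge\sum_jw_j\operatorname{tr}(R_j^{-1}-I). \tag{6}$$

The diagonal entries of $R_j^{-1}$ are at least $1/r_i$, so

$$\Psi(x)\ge\sum_iw_i(r_i-1)^2/r_i. \tag{7}$$

**The initial value.** Let $\varrho_i$ be the eigenvalues of the $R_j$ at $x^0$. By (6),
$$\Delta\ge\sum_iw_i(\log\varrho_i+1/\varrho_i-1).$$
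Every term is nonnegative, so $\kappa\le e^{1+\Delta}$. Comparing derivatives gives $\varrho-1-\log\varrho\le\kappa(\log\varrho+1/\varrho-1)$ on $(0,\kappa]$. Hence
$$\Psi(x^0)=\Delta+\sum_iw_i(\varrho_i-1-\log\varrho_i)\le2\kappa\Delta,$$
and $V(x^0)\le6\kappa\Delta$.

**The contraction.** Put $x^+:=x+\alpha d$ and
$$\beta:=\frac{\alpha}{(1-\alpha a)(1+\alpha\mu)},\qquad\eta:=\frac{\beta(1+\alpha\mu)}2 .$$
Since $\alpha a\le1/2$ and $\alpha\mu\le1$, we have $\alpha/2\le\beta\le2\alpha$ and $\beta\alpha\mu\le\eta\le\alpha$.

Convexity of $g$ gives
$$g(x^+)-g(x^*)\le(1-\beta)\big(g(x)-g(x^*)\big)+\beta\big(g(s)-g(x^*)\big)+(\alpha-\beta)\big(g(s)-g(x)\big).$$
We bound the second term by (3) with $y=x^*$, and rewrite the third by (4). We also have
$$\nabla f(x^+)^T(x^+-x^*)=\sum_iw_i\Big(\frac{r_i}{1+\alpha\delta_i}-1\Big).$$
Collecting terms, with $h(\delta):=\beta\delta-\alpha\delta/(1+\alpha\delta)$, we obtain

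$$\Psi(x^+)\le(1-\beta)\Psi(x)+(\beta-\alpha)\sigma+\sum_iw_i\Big[(r_i-1)h(\delta_i)-\alpha\delta_i^2\Big(1-\frac{\alpha}{1+\alpha\delta_i}\Big)\Big]. \tag{8}$$

The last parenthesis is nonnegative, because $1+\alpha\delta_i\ge1-\alpha\mu\ge\alpha$.

The function $h$ is convex and $h(-a)=h(\mu)=\beta\alpha a\mu\le\eta$. Thus $h\le\eta$ on $[-a,\mu]$. On this interval $\alpha/(1+\alpha\delta)$ lies between $\beta(1-\alpha a)$ and $\beta(1+\alpha\mu)$, so also $|h(\delta)|\le\eta|\delta|$.

For $r>0$ and $t\le1$ we have
$$t^2-(r-1)t+(r-1)^2/r\ge0.$$
Indeed, for $r\le4$ the discriminant is nonpositive. For $r>4$ the left side decreases on $t\le1$ and equals $1/r$ at $t=1$. Taking $t=h(\delta_i)/\eta$ gives
$$(r_i-1)h(\delta_i)\le\eta(r_i-1)^2/r_i+\alpha\delta_i^2.$$
With (7) and (8), this yields
$$\Psi(x^+)\le(1-\beta+\eta)\Psi(x)+\alpha(\sigma+\lambda^2).$$
By Lemma 1, the last term is at most $2(F(x)-F(x^+))$. Hence $V(x^+)\le V(x)-(\beta-\eta)\Psi(x)$. Finally, $\beta-\eta\ge\alpha(1-\alpha\mu)/4$ and $\Psi\ge V/3$. ∎

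### A.2 Proof of Lemma 3

Write $F_k:=F(x^k)$. Lemma 1 gives $\sum_{k<T}\alpha_k\lambda_k^2\le2(F_0-F_T)\le2\Delta$.

Consider one step and put $\delta_i(t):=(1-t)\delta_i/(1+t\delta_i)$. Then
$$Q(s;x+td)=f(x)+\sum_iw_i\big[-\log(1+t\delta_i)-\delta_i(t)+\delta_i(t)^2/2\big],$$
and differentiation gives
$$\frac{d}{dt}Q(s;x+td)=-\sum_iw_i\frac{(1-t)^2\delta_i^3}{(1+t\delta_i)^3}.$$

Let $0\le t\le\alpha$. If $\delta_i<0$, then $1+t\delta_i\ge\max\{1-t,1/2\}$, so index $i$ contributes at most $2w_i\delta_i^2$. If $\delta_i>0$, then $1+t\delta_i\le2$. Since $\int_0^\alpha(1-t)^2dt\ge\alpha/3$,
$$\Phi(x^+)\le Q(s;x^+)+g(s)\le\Phi(x)+2\alpha\lambda^2-\frac\alpha{24}\sum_iw_i(\delta_i)_+^3.$$

We have $\Phi(x^0)\le F_0$, and Lemma 1 gives $\Phi(x^T)\ge F_T-2(F_T-F^*)$. The sum of $\alpha\sum_iw_i(\delta_i)_+^3$ over the $T$ steps is therefore at most
$$24\big[5(F_0-F_T)+2(F_T-F^*)\big]\le120\Delta.$$
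Since $\mu^3\le\sum_iw_i(\delta_i)_+^3+\lambda^2$, the claim follows. ∎

### A.3 Prescribing the iterates

Let $\alpha\in(0,1]$, let $U_0,\dots,U_T$ be invertible, and put $X_k:=U_kU_k^T$. For $0\le k<T$, define $D_k$ and $S_k$ by
$$X_{k+1}=U_k(I+\alpha D_k)U_k^T,\qquad S_k:=U_k(I+D_k)U_k^T.$$
Put $S_{-1}:=X_0$ and
$$P_k(j):=\operatorname{tr}\big((D_k-I)U_k^{-1}S_jU_k^{-T}\big).$$
For $w\ge1$ and costs $c_j$, consider

$$\min\Big\{-w\log\det A(x)+w\,c^Tx\ :\ x\ge0,\ \textstyle\sum_jx_j=1\Big\},\qquad A(x):=\sum_{j=-1}^{T-1}x_jS_j, \tag{9}$$

started at the vertex $j=-1$. This problem satisfies A.1. It satisfies A.2 if every $D_k\succeq-I$.

**Lemma 9.** *Suppose that*

$$c_j+P_k(j)\ge c_k+P_k(k)\qquad(-1\le j<T,\ \ 0\le k<T). \tag{10}$$

*Then steps of size $\alpha$ give $A(x^k)=X_k$, $A(s^k)=S_k$, $c^Ts^k=c_k$ and $\lambda_k=\sqrt w\,\|D_k\|_F$ for all $k<T$.*

*Proof.* Suppose that $A(x^k)=X_k$. At vertex $k$, the $j$-th partial derivative of the subproblem objective is $w(c_j+P_k(j))$. By (10), this vertex is optimal. The model is strictly convex in $A(y)$, so all solutions have the same image and the same cost. Induction completes the proof. ∎

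### A.4 Proof of Theorem 6

**Step 1: A $4\times4$ matrix.** Fix $p>0$ such that $\tau_0:=(1+p+p^2/2)^2$ satisfies
$$2<\tau_0<8/3\qquad\text{and}\qquad\tau_0-1<\limsup\lambda\phi(\lambda).$$
We start from the following matrix, derived from the second-order Butterworth filter:
$$B_0:=\begin{pmatrix}1&2p&\sqrt p\,(p-1)\\0&1&\sqrt p\\ \sqrt p&\sqrt p\,(p-1)&1-p+p^2/2\end{pmatrix},\qquad \bar\ell:=\begin{pmatrix}\sqrt p\\ \sqrt p\,(1+p)\\p^2/2\end{pmatrix}.$$
Direct multiplication gives

$$B_0^TB_0=I+\bar\ell\bar\ell^T,\qquad\|\bar\ell\|^2=\tau_0-1,\qquad B_0\bar\ell=\sqrt{\tau_0}\,\big(\sqrt p(1+p),\ \sqrt p,\ p^2/2\big)^T. \tag{11}$$

From now on $\alpha>0$ is sufficiently small in terms of $p$, and $q:=1-\alpha$. The positive constants $C$ and $\epsilon$ depend only on $p$ and may change from line to line.

Choose an angle $\psi$ with $\cos\psi+\sqrt p\sin\psi=q^{-1/2}$ and $\psi\to0$ as $\alpha\to0$. Rotate rows 1 and 3 of $B_0$ by $\psi$, and then columns 2 and 3, oriented so that both leading diagonal entries become $\cos\psi+\sqrt p\sin\psi$. Multiply the result by $\sqrt q$ and call it $B$. Then
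$$B_{11}=B_{22}=1,\qquad B_{21}=0,\qquad B^TB=qI+\ell\ell^T,\qquad\tau:=q+\|\ell\|^2=q\tau_0,$$
where $B\to B_0$ and $\ell\to\bar\ell$ as $\alpha\to0$.

Define $M$ on $\mathbb R^2\times\mathbb R\times\mathbb R$ by

$$M(\xi,z,u):=\big(\xi',\ qz+\sqrt\alpha\,h,\ \sqrt q\,(h-\sqrt\alpha\,z)\big),\qquad\text{where }(\xi',h):=B(\xi,u). \tag{12}$$

The squares of the last two entries sum to $qz^2+h^2$. Hence $M^TM=qI+\ell\ell^T$, with $\ell$ extended by zero in the coordinate $z$. Put $K:=(\tau-1)/\alpha\ge1/\alpha$ and $v:=M\ell/\|M\ell\|$. Then

$$MM^T=qI+\alpha(1+K)vv^T,\qquad M^Tv=\sqrt\tau\,\ell/\|\ell\|,\qquad\|\ell\|^2=\alpha(1+K). \tag{13}$$

**Step 2: The trajectory.** We work in $\mathbb R^{3+T}$, with three *state* coordinates $(\xi,z)$ and further basis vectors $e_0,\dots,e_{T-1}$. Let $M_k$ act as $M$ on the state and $e_k$, and as the identity elsewhere. Let $v_k$ be the corresponding copy of $v$. Set $U_0:=I$ and $U_{k+1}:=U_kM_k$. By (13),
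$$I+D_k=(1+K)v_kv_k^T+\sum_{i\ne k}e_ie_i^T\succeq0,\qquad\|D_k\|_F^2=K^2+3.$$
In particular,
$$y^T(D_k-I)y\ge t_k(y):=(1+K)(v_k^Ty)^2-2\|y\|^2.$$

Fix distinct $j,k\in\{0,\dots,T-1\}$, and put $m:=j-k$ and $W:=U_k^{-1}U_j$. Let $J$ consist of the $|m|$ indices between $k$ and $j$, including $k$ and excluding $j$. Each $e_i$ with $i\notin J\cup\{j\}$ is fixed by $W$ and contributes $-1$ to $P_k(j)$. Since $P_k(k)=K^2-T$,

$$P_k(j)-P_k(k)\ge(1+K)\,t_k(Wv_j)+\sum_{i\in J}t_k(We_i)-K^2. \tag{14}$$

**Step 3: Earlier vertices.** For $m<0$ we have $W=M_{k-1}^{-1}\cdots M_j^{-1}$. We claim that

$$\|Wy\|\le C\quad\text{if } y=v_j \text{ or } y \text{ is any coordinate vector}. \tag{15}$$

The proof also covers $k=T$. Only the factor $M_i^{-1}$ acts on the coordinate $e_i$, and its norm is bounded. It therefore suffices to follow a state vector of bounded norm.

Each factor then receives a zero in its fourth coordinate. Inverting (12) shows that $z$ stays constant and $h=\sqrt\alpha z$. The point $\bar\xi:=(h/B_{31},0)$ satisfies $B(\bar\xi,0)=(\bar\xi,h)$, and $B_{31}\to\sqrt p>0$. Each factor thus multiplies $\xi-\bar\xi$ by the leading $2\times2$ block $Z$ of $B^{-1}$. It also leaves a bounded linear function of $\xi-\bar\xi$ in its own coordinate $e_i$.

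By (11), $B_0^{-1}=B_0^T-\bar\ell(B_0\bar\ell)^T/\tau_0$. The leading block of this matrix has eigenvalues $(1-p^2/2\pm\mathrm ip)/\sqrt{\tau_0}$, whose squared modulus is $(1+p^4/4)/\tau_0<1$. The powers of $Z$ therefore decay geometrically, uniformly for small $\alpha$. This proves (15).

**Step 4: Later vertices.** For $m>0$ we have $W=M_k\cdots M_{j-1}$. We claim that, for $y=v_j$ and for $y=e_i$ with $i\in J$,

$$t_k(Wy)\ge\epsilon K(v_k^TWy)^2-CK,\qquad\|Wy\|^2\le CKm^2. \tag{16}$$

The case $y=e_k$ is immediate, since $\|M\|^2=\tau$. In the other cases, apart from a bounded component orthogonal to $v_k$ and to the rest, $Wy$ equals
$$y':=M_k\cdots M_{k+n-1}(\xi_0,z_0)$$
for some $1\le n\le m$ and a bounded state vector $(\xi_0,z_0)$.

Let $(\xi_i,z_i)$ be the state after $i$ of these factors. The leading block of $B$ is unit upper triangular, so $\xi_i=\xi_0+i(\gamma,0)$ with $|\gamma|\le C$. Let $h_i$ be the value of $h$ in the next application of (12), and put $\omega_i:=(\ell_1,\ell_2)\,\xi_i$ and $\zeta_i:=\sqrt\alpha z_i$. Then
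$$h_i=h_0+i\gamma B_{31},\qquad\omega_i=\omega_0+i\gamma\ell_1,\qquad\zeta_{i+1}=q\zeta_i+\alpha h_i,$$
$$\alpha\|y'\|^2=\alpha\|\xi_n\|^2+\zeta_n^2+\alpha q\sum_{i<n}(h_i-\zeta_i)^2.$$

We split these sequences linearly into a part with $\gamma=0$ and a part proportional to $\gamma$.

- If $\gamma=0$, then $h_i-\zeta_i=q^i(h_0-\zeta_0)$, and the last expression is at most $C$.
- If $h_i=i$ and $\zeta_0=0$, then $i-\zeta_i=(1-q^i)/\alpha$ is nonnegative and increasing, and $\zeta_n=\alpha\sum_{i<n}(i-\zeta_i)$. Hence
$$\zeta_n^2+\alpha\sum_{i<n}(i-\zeta_i)^2\le\zeta_n^2+(n-\zeta_n)\zeta_n\le n^2.$$

The $(1,1)$ entry of $B^TB=qI+\ell\ell^T$ reads $\alpha+B_{31}^2=\ell_1^2$. The triangle inequality therefore gives
$$\sqrt\alpha\,\|y'\|\le n|\gamma\ell_1|+C\le|\omega_{n-1}|+C.$$
This proves the second bound in (16). By (13), $(1+K)(v_k^Ty')^2=\tau\omega_{n-1}^2/\alpha$. Hence
$$\alpha\,t_k(y')\ge\tau\omega_{n-1}^2-2(|\omega_{n-1}|+C)^2\ge\epsilon\,\omega_{n-1}^2-C,$$
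which proves the first bound. The last inequality holds because $\tau\to\tau_0>2$. This is where the step must exceed the analytic one.

**Step 5: Verifying (10) for $j\ge0$.** Put $o_m:=v_k^TWv_j$. By (13), $o_m$ is an affine function of $m\ge1$, and $o_{-1}=o_1/\tau$. By (11), as $\alpha\to0$ its two coefficients converge to those of
$$\frac{2p\sqrt{\tau_0}\,(1+pm)}{\tau_0-1}=\frac{2\sqrt{\tau_0}}{\sqrt{\tau_0}+1}\cdot\frac{1+pm}{1+p/2}.$$
Since $\tau_0>2$, the first factor exceeds $1.17$ and $p>0.35$. The limit thus exceeds $1.34$ at $m=1$, and its slope exceeds $0.34$. For small $\alpha$ we conclude that $o_m\ge1+m/3$ for all $m\ge1$. Since $\tau<8/3$, also $o_{-1}\ge1/2$. Therefore
$$o_m^2\ge1+b_m,\qquad\text{where } b_m:=\begin{cases}7m/9,&m\ge1,\\3m/4,&m\le-1.\end{cases}$$

Next we show that

$$(1+K)\,t_k(Wv_j)\ge K^2(1+b_m)-CK. \tag{17}$$

For $m<0$, this follows from (15). For $m>0$, (16) bounds the left side below by $K^2(\epsilon m^2-C)$. That suffices for $m\ge m_0$, with $m_0$ depending only on $p$. For $0<m<m_0$, we use $\|Wv_j\|^2\le\tau^m\le C$.

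Combining (14)–(17), and taking $\alpha$ small so that $K$ is large, we get
$$P_k(j)-P_k(k)\ge K^2b_m-CK|m|\ge0.76\,K^2m,$$
because $3/4<0.76<7/9$. Hence (10) holds for $j\ge0$ with $c_j:=-0.76\,K^2j$.

**Step 6: The instance.** By (15), $P_k(-1)\ge-2\|U_k^{-1}\|_F^2\ge-CT$. The choice $c_{-1}:=K^2+CT$ completes (10).

As $\alpha\to0$, we have $\alpha\sqrt{K^2+3}\to\tau_0-1<\limsup\lambda\phi(\lambda)$. We can therefore fix $\lambda$, independently of $T$, such that $\alpha:=\phi(\lambda)$ is small enough for Steps 1–5 and $w:=\lambda^2/(K^2+3)\ge1$. By Lemma 9, $\lambda_k=\lambda>1$ and $\phi(\lambda_k)=\alpha$ for all $k<T$. Thus $N\ge T$.

It remains to bound $\kappa$ and $\Delta$, with constants that may now depend on $\phi$. Since $X_0=I$, (16) with $k=0$ gives $\kappa\le\max_j\operatorname{tr}S_j=O(T^3)$. By (15) with $k=T$, every feasible $x$ has $\operatorname{tr}(X_T^{-1}A(x))=O(T)$. The arithmetic–geometric mean inequality gives
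$$\log\det A(x)\le\log\det X_T+O(T)=T\log(\tau q^3)+O(T).$$
All costs are $O(T)$ in absolute value, so $\Delta=O(T)$. ∎

### A.5 Proof of Proposition 7

We use (9) with $w=1$.

**Parts (a) and (c).** Take
$$U_k=\begin{pmatrix}1&k\sqrt\alpha\\0&1\end{pmatrix},\qquad\text{so that}\qquad D_k=\begin{pmatrix}1&\alpha^{-1/2}\\ \alpha^{-1/2}&0\end{pmatrix}.$$
Then $P_k(j)=2\alpha^{-1/2}(S_j)_{12}-2k-1$. The costs $c_j:=-2\alpha^{-1/2}(S_j)_{12}$ satisfy (10) with equality, and $\lambda_k^2=1+2/\alpha$. For fixed $\alpha$, the costs are $O(T)$ and $\operatorname{tr}S_j=O(T^2)$. Hence $\Delta=O(T)$ and $\kappa=O(T^2)$.

For $\alpha=1/4$ we get $\lambda_k=3$, so $\alpha$ is the analytic step. This proves (c).

For $\alpha=1$, Assumption A.2 holds, and a step of size $t$ changes $F$ by $-2t-\log(1+t-t^2)$. This function decreases on $[0,1]$, and its value at $t=1$ is $-2$. The Armijo reference value $\nabla f(x)^Td+g(s)-g(x)$ equals $-3$. All three searches therefore return $t=1$, which proves (a).

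**Part (b).** Let $l:=2+\lceil\log_2T\rceil$, $b:=8l$ and $\chi(t):=b^{-(l-|t|)_+}$. Take $\alpha=1$ and
$$X_k:=\operatorname{diag}\big(\chi(k-i):-l\le i\le T+l\big),\qquad U_k:=X_k^{1/2}.$$
Then $S_j=X_{j+1}$. Indexed by $t=k-i$, the diagonal entry $\delta_t$ of $D_k$ equals $b-1$ for $0\le t<l$, equals $1/b-1$ for $-l\le t<0$, and vanishes otherwise.

Put $G:=\sum_t\delta_t(\delta_t-1)\le lb^2$ and $c_j:=-G(j+1)$. With $m:=j+1-k$, condition (10) becomes
$$\pi(m):=\sum_t(\delta_t-1)\Big(\frac{\chi(t+m)}{\chi(t)}-1\Big)\ge Gm.$$
Equality holds for $m\in\{0,1\}$.

For $m\ne0$, the largest ratio $\chi(t+m)/\chi(t)$ is $H:=b^{\min\{|m|,l\}}$, attained at $t=0$. Terms with $\delta_t=0$ are nonnegative. Hence
$$\pi(m)\ge(b-2)(H-l)-2lH\ge4lH.$$
This settles $m<0$. It also settles $2\le m\le T$, where $4H\ge b^2m$.

The derivative of $F$ along the step, at its endpoint, is
$$-\sum_t\frac{\delta_t}{1+\delta_t}-G\le l(b-1)-G<0.$$
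The full step decreases $F$ by $G\ge\lambda_k^2/2$, and the Armijo reference value is $-\lambda_k^2$. All three searches therefore take the full step.

Finally, $S_j\preceq I$ for all $j$. This gives $\Delta\le GT+l^2\log b=O(T\log^3T)$ and $\kappa\le b^l$, so $L=O(\log^2T)$. ∎
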